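# In-Context Debiasing from Partially Confounded Prompts: Minimax Limits in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-Debiasing (DDbias) corrects a frozen transformer by prompting it a second time with residuals. If a fraction $\rho$ of the $n$ prompt examples is confounded with strength $\bar r$, its guarantee contains a term $\rho\bar r$ that does not decrease with $n$. We determine how far this guarantee can be improved in the Gaussian confounding model, with known noise covariances, bounded but otherwise arbitrary example-specific strengths, and dimension $d\lesssim n$. Linear attention cannot remove the term, at any depth or with any number of residual prompts. Other estimators can. For every fixed $\rho\in(0,1)$ and $\bar r>0$, the minimax error is of order $(d/n)^{1/4}+n^{-1/6}$, and a polynomial-time method using cubed residuals attains it. The unconfounded examples need not be marked or form a majority. We also find the sharp dependence on $\rho$ and $\bar r$ when $\rho$ is bounded away from one. Finally, in fixed dimension and in a wider Gaussian model with bounded parameters and unknown covariances, the minimax error vanishes exactly when the expected number of unconfounded examples grows faster than $\sqrt n$.

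## 1 Introduction

In-context learning (ICL) lets a frozen transformer solve a regression task from examples in its prompt. Most of its theory takes the label noise to be independent of the features (Ahn et al., 2023). *Transformers with Endogenous In-Context Learning* (Anonymous; below, EICL) removes this assumption and lets the noise enter the features as a hidden confounder. It proposes DDbias, which corrects the resulting bias using unconfounded examples.

Such examples are hard to certify, so EICL also considers mixed prompts. Its Proposition 3 bounds the error by a sampling term plus a multiple of $\rho\bar r$. There is no accompanying lower bound. Robust statistics suggests that little can be gained: at a constant contamination level, the optimal error is constant under Huber contamination (Gao, 2020) and decays only logarithmically under several structured alternatives (Kotekal & Gao, 2025; Diakonikolas et al., 2026). This leaves two questions:

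1. *Can deeper linear attention or further residual prompts remove the term $\rho\bar r$?*
2. *What is the smallest error that any method can reach from a mixed prompt?*

We answer both for EICL's Gaussian data-generating process, with a confounding strength that varies between examples.

- **Lower bounds.** The term $\rho\bar r$ is necessary for linear attention with residual prompts (Proposition 1). Every estimator obeys a smaller lower bound with three terms (Theorem 1).
- **A matching upper bound.** Theorem 1 is sharp up to constants for bounded strengths, $\rho$ bounded away from one, and $n\gtrsim d$ (Theorem 2). For fixed $\rho$ and $\bar r$, accuracy $\varepsilon$ takes $\Theta(d/\varepsilon^4+1/\varepsilon^6)$ examples.
- **A threshold for hidden clean examples.** A polynomial rate persists in a wider Gaussian model with unknown covariances. In fixed dimension, the threshold is $\sqrt n$ unconfounded examples among $n$ (Theorem 3).

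## 2 Preliminaries and Problem Setting

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathsf D_a$ for the point mass at $a$. Throughout, $h=\sqrt{d/n}$, and $e_v=y-v^\top x$ is the residual of a candidate $v$.

### 2.1 In-context learning and DDbias

The prompt matrix $\mathbf M$ has columns $(x_i,y_i)$ for $i\le n$ and a query column $(x,0)$. Let $\mathbf Z=n^{-1}\sum_i(x_i,y_i)(x_i,y_i)^\top$ be the Gram matrix of the examples. EICL's linear attention layer, with weights $\mathbf S,\mathbf T$, is
$$\mathbf M\mapsto(I+\mathbf{SZT})\mathbf M .$$
At any depth, therefore, the prediction is $\hat w^\top x$ with $\hat w$ a function of $\mathbf Z$.

DDbias queries each $x_i$ against the prompt, replaces the labels by residuals, prompts again, and adds the two predictions. The residual tokens are a $\mathbf Z$-dependent linear image of the original tokens. Hence $\hat w$ remains a function of $\mathbf Z$ after any number of such rounds.

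### 2.2 Mixed prompts

**Assumption 1 (Mixed Gaussian prompt).** The examples are independent copies of
$$x=r\epsilon+\kappa,\qquad y=w^\top x+\epsilon,$$
where $\epsilon\sim N(0,1)$, $\kappa\sim N(0,I_d)$ and $r\sim\mu$ are independent. The vector $w\in\mathbb R^d$ and the law $\mu$ are unknown, with
$$\mu(r=0)\ge1-\rho,\qquad \mu(|r|\le\bar r)=1 .$$

This is EICL's Assumption 2, with the Gaussian noise of its experiments and the mixing of its Proposition 3. The confounding strength of an example is $\mathbb E[x\epsilon\mid r]=r$. Here $\bar r$ bounds the strengths, whereas EICL uses their average. Our lower bounds apply under either convention.

**Problem 1.** Given $\rho$ and $\bar r$, determine
$$\mathfrak R=\inf\Big\{\varepsilon:\ \inf_{\hat w}\sup_{w,\mu}\mathbb P(|\hat w-w|>\varepsilon)\le\tfrac14\Big\}.$$

For an unconfounded query $x\sim N(0,I_d)$, any predictor $\hat y$ satisfies $\mathbb E_x(\hat y(x)-w^\top x)^2\ge|\hat w-w|^2$, where $\hat w=\mathbb E_x[x\hat y(x)]$. Equality holds for linear predictors. So $\mathfrak R$ is also the minimax prediction error over all architectures.

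**Assumption 2 (Parameter range).** For fixed $\alpha\in(0,1)$ and $B\ge1$, we have $0<\rho\le1-\alpha$, $0<\bar r\le B$ and $n\ge C_0d$, with $C_0$ sufficiently large.

Constants $c,C,C_0,\dots$ depend only on $\alpha$ and $B$ unless stated otherwise.

### 2.3 Existing contamination theory does not settle the problem

A mixed prompt is a special case of Huber contamination, for which the optimal regression error is $h+\rho$ (Gao, 2020). If only the responses are corrupted, it improves to $h+\rho/\sqrt{\log(\mathrm e+\rho^2/h^2)}$ (Diakonikolas et al., 2026). That result does not cover Assumption 1, because the confounder changes the features. Both results require a clean majority, and neither gives a polynomial rate at constant $\rho$.

Assumption 1 has a property that these models lack: *the residual at the true $w$ has the same law on every example.*

## 3 How Much Error Is Unavoidable?

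**Theory Sketch.** Section 3.1 gives two tasks with equal second moments, which is enough to defeat linear attention. Section 3.2 treats arbitrary estimators by matching many moments of the confounding strength. All proofs are in the appendix.

### 3.1 The limit of residual prompting

**Proposition 1 (Gram-matrix barrier).** *Fix $d$, $\rho\in(0,1)$ and $\bar r\in(0,1]$. There are two instances $Q_\pm$ of Assumption 1 such that every sequence of estimators $\hat w_n=f_n(\mathbf Z)$ satisfies*
$$\liminf_{n\to\infty}\max_\pm\ \mathbb P_{Q_\pm}\big(|\hat w_n-w|\ge\rho\bar r/2\big)>0 .$$

Thus the term $\rho\bar r$ cannot be reduced for DDbias with linear attention, whatever the weights, depth, or number of rounds.

### 3.2 The limit of arbitrary predictors

Define
$$\Lambda=\mathrm e+\frac1{\bar r},\qquad K=1+\frac{\log_+(\rho\sqrt n)}{\log\Lambda},$$
$$\Psi=\sqrt{\frac dn}+\min\Big\{\rho\bar r,\ \sqrt\rho\,\Big(\frac dn\Big)^{1/4}\Big\}+\min\Big\{\frac{\rho\bar r}{K},\ \frac{\rho^{1/3}}{n^{1/6}}\Big\}.$$

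**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, $\mathfrak R\ge c\Psi$.*

**Remark 1 (The three terms).** The first term is ordinary sampling error. The second is the cost of finding the direction of the confounding. The third remains when that direction is known.

The logarithmic branch $\rho\bar r/K$ is typical of deconvolution. The polynomial branch comes from the invariance noted in Section 2.3. Informally, hiding an error $\delta$ from second moments requires strengths of order $\delta/\rho$. These give the wrong residual a fourth cumulant of order $\delta^4/\rho$. Two candidates at distance $\delta$ can be compared on this cumulant with accuracy $\delta/\sqrt n$, and the two quantities balance at $\delta=\rho^{1/3}n^{-1/6}$.

## 4 Cubic-Residual Debiasing: Attaining the Lower Bound

By Proposition 1, an improvement must use more than second moments. We replace the residual label of DDbias by a weighted cubic. Split the prompt into three blocks of size $n'=\lfloor n/3\rfloor$.

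1. **Locate the confounding.** On block 1, compute the least-squares estimate $\hat w_{\rm ls}$ and $\hat\Gamma=n'^{-1}\sum x_ix_i^\top-I$. Let $P$, of rank $k$, project onto the eigenvectors of $\hat\Gamma$ with eigenvalue at least $\lambda=2C_1h+(\rho n)^{-1/3}$. Put $\hat\tau=\operatorname{tr}(P\hat\Gamma)$. If $\hat\tau\le M\lambda$, return $\hat w_{\rm ls}$.
2. **Choose a starting point.** On block 2, let $v_0$ minimize the empirical mean of $e_v^4-6e_v^2+3$ over a grid of constant size.
3. **Correct with cubed residuals.** On block 3, make one pass of
$$v_i=\Pi\Big(v_{i-1}+\frac{2}{\hat\tau(i+1)}\psi_i(v_{i-1})\Big),\qquad \psi(v)=(|Px|^2-k-2)\,(e_v^3-5e_v)\,Px,$$
and return the last iterate. Here $\psi_i$ uses example $i$, and $\Pi$ projects onto a small ball around $v_0$.

Appendix C specifies $C_1$, $M$, the grid and the ball. The coefficient $5=\mathbb E\epsilon^6/\mathbb E\epsilon^4$ makes $\mathbb E[\psi(w)\mid r]=0$ for every strength $r$.

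**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2:*

*(a) With probability at least $3/4$, the procedure above has error at most*
$$C\big(h+\sqrt{\rho h}+\rho^{1/3}n^{-1/6}\big).$$
*It uses $O(nd^2)$ arithmetic operations and one eigendecomposition.*

*(b) If $\rho\le1/3$, a second estimator has error at most $C(h+\sqrt{\rho h}+\rho\bar r/K)$ with probability at least $3/4$.*

*(c) $\mathfrak R\le C\Psi$. Hence $\mathfrak R\asymp\Psi$.*

**Remark 2.** For fixed $\rho\in(0,1)$, inequality (5) in Appendix C.4 reduces the rate to
$$\mathfrak R\asymp\sqrt{d/n}+\min\big\{\bar r,\ (d/n)^{1/4}+n^{-1/6}\big\}.$$
So a guarantee of EICL's form is optimal for strengths up to order $(d/n)^{1/4}+n^{-1/6}$. Stronger confounding, up to the bound $B$, costs nothing more.

### 4.1 Robustness to unknown covariances and few clean examples

For $B\ge2$, let $\mathcal G(\rho,B)$ consist of the laws with $y=w^\top x+\epsilon$ and $|w|\le B$ that satisfy three conditions:

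- Given an unobserved random matrix $S$ with $\|S\|\le B$, we have $(x,\epsilon)\sim N(0,S)$.
- The variance $\operatorname{Var}(\epsilon\mid S)=\sigma^2$ is nonrandom.
- With probability at least $1-\rho$, we have $S=\operatorname{diag}(\Sigma,\sigma^2)$ for a nonrandom $\Sigma\succeq I/B$.

Both $\Sigma$ and $\sigma$ are unknown. This class allows several confounders and a separate outcome noise. Let $\mathfrak R_{\mathcal G}$ be its minimax error, defined as in Problem 1.

**Theorem 3 (Hidden clean examples).** *For all $\rho\in(0,1)$ and $n\ge C_0d$, with constants depending only on $B$,*
$$\mathfrak R_{\mathcal G}\le C\min\Big\{1,\ h+\Big(\frac{\rho h}{1-\rho}\Big)^{1/3}\Big\}.$$
*If $\rho\ge1/2$, then also*
$$\mathfrak R_{\mathcal G}\ge c\min\big\{1,\ ((1-\rho)\sqrt n)^{-1/3}\big\}.$$

The two bounds match for fixed $d$ and $\rho\ge1/2$. In fixed dimension, therefore, $\mathfrak R_{\mathcal G}\to0$ if and only if $(1-\rho)n/\sqrt n\to\infty$.

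## 5 Related Work

**Confounding and ICL.** Liang et al. (2024) handle endogeneity in ICL with instruments. DDbias adapts the residual correction of Kallus et al. (2018), which uses a sample known to be unconfounded. Desai & Sharma (2019) treat partial confounding as Huber contamination.

**Identification from heterogeneity.** The use of changing covariances or invariant residuals to identify coefficients goes back at least to Rigobon (2003), Lanne & Lütkepohl (2010) and Peters et al. (2016). The closest result is in Section 3.4 of Kivva et al. (2025). They use the fact that the true residual is unaffected by the confounder's loading, and prove identification from two labeled environments with a non-Gaussian confounder. We use the same invariance to obtain minimax rates for an unlabeled mixture with an arbitrary bounded law of loadings.

**Mixtures and structured contamination.** Our branch $\rho\bar r/K$ parallels the null-variance rate in Kotekal & Gao (2025). Doss et al. (2023) obtain $(d/n)^{1/4}+n^{-1/6}$ for the mixing law of a two-component Gaussian location mixture. Their exponent worsens with more components, while ours holds for any number. Spectral reduction followed by low-dimensional estimation appears there and in Diakonikolas et al. (2025). We also use moment matching by duality (Lepski et al., 1999), fitting a distribution to estimated moments (Wu & Yang, 2020), and stochastic approximation (Nemirovski et al., 2009).

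## 6 Conclusion

In the Gaussian model, the floor in DDbias's mixed-prompt guarantee comes from its reliance on second moments, and the best possible error is of order $\Psi$. Our upper bounds need Gaussian noise and known bounds on the fraction and strength of confounding. We do not claim that the estimator in Theorem 2(b) runs in polynomial time, or that Theorem 3 is sharp in $d$. Whether pre-training leads a nonlinear transformer to the optimal rate remains open.

## References

- Anonymous. Transformers with endogenous in-context learning: Bias characterization and mitigation. Manuscript under review.
- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.
- V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.
- R. Desai, A. Sharma. Quantifying error in the presence of confounders for causal inference. arXiv:1907.04805, 2019.
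- I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.
- I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.
- N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.
- N. Kallus, A. Puli, U. Shalit. Removing hidden confounding by experimental grounding. *NeurIPS*, 2018.
- Y. Kivva, S. Akbari, S. Salehkaleybar, N. Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756, 2025.
- S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inf. Theory*, 2025.
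- M. Lanne, H. Lütkepohl. Structural vector autoregressions with nonnormal residuals. *J. Bus. Econ. Statist.*, 2010.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- H. Liang, K. Balasubramanian, L. Lai. Transformers handle endogeneity in in-context linear regression. arXiv:2410.01265, 2024.
- G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 2019.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction. *J. R. Stat. Soc. B*, 2016.
- R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.*, 2003.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
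- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

# Appendix

## A Standard Tools

**(T1) Two hypotheses.** Suppose two instances have parameters $2\delta$ apart and $n\,\mathrm{KL}\le1/8$. By Pinsker's inequality, every estimator errs by at least $\delta$ with probability at least $3/8$ on one of them.

**(T2) Many hypotheses** (Tsybakov, 2009, Theorem 2.5). Suppose $Q_0,\dots,Q_N$, with $N\ge2$, have parameters pairwise at least $2\delta$ apart, and $n\,\mathrm{KL}(Q_j\|Q_0)\le(\log N)/100$ for all $j$. Then the same conclusion holds.

**(T3) Median of means** (Lugosi & Mendelson, 2019, with a union bound). Consider $N$ functions of an example, each with variance at most $v^2$. From $n\ge C\log(2N)$ examples, all their means can be estimated within $Cv\sqrt{\log(2N)/n}$, simultaneously with probability $0.95$.

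**(T4) Prokhorov's theorem** (see Bally & Caramellino, 2016). Suppose i.i.d. vectors have finite nonsingular covariance and some partial sum has a density. Then the central limit theorem holds in total variation.

## B Lower Bounds

### B.1 Proof of Proposition 1

Fix a unit vector $u$ and put $\delta=\rho\bar r/(1+\rho\bar r^2)\ge\rho\bar r/2$. Define $Q_\pm$ by
$$w=\pm\delta u,\qquad \mu=(1-\rho)\mathsf D_0+\rho\mathsf D_{\mp\bar ru}.$$
Both laws have $\mathbb E[xy]=0$, $\mathbb E[xx^\top]=I+\rho\bar r^2uu^\top$, and the same $\mathbb Ey^2$. So $\mathbb E\mathbf Z$ is the same under both.

A token has a density. Its outer product therefore has nonsingular covariance on the space of symmetric matrices, and a sum of $d+1$ such products has a density there. By (T4), the two laws of $\sqrt n(\mathbf Z-\mathbb E\mathbf Z)$ converge in total variation to nondegenerate Gaussians. These limits are at some distance $\gamma<1$.

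The events $|\hat w_n\mp\delta u|<\delta$ are disjoint. Hence the two error probabilities sum to at least $1-\gamma-o(1)$. ∎

### B.2 A family of hard instances

Let $Q_0$ be the unconfounded instance with $w=0$.

**Lemma 1.** *There are absolute constants $c_1\in(0,1/10]$ and $C$ with the following property. Let $0<\delta\le t\le c_1$. Let $\pi$ be a law on $[-t,t]$ with moments $m_i$, such that $m_1=0$ and $\pi\{\delta\}\ge1-\rho$. Then for each unit vector $u$ there is an instance $Q_u$ with $w=\delta u$, confounded fraction at most $\rho$, and strengths at most $4t$, such that*
$$\mathrm{KL}(Q_u\|Q_0)\le C(m_2+\delta^2)^2,\tag{1}$$
$$\mathrm{KL}(Q_u\|Q_{-u})\le C\Big(\delta m_2+\sum_{i\ge3,\ i\text{ odd}}|m_i|(2c_1)^{-i}\Big)^2.\tag{2}$$

*Proof.* Let $f(b)=(1+\sqrt{1-4b^2})/2$, so that $f^2-f+b^2=0$. Take $w=\omega u$ and $r=(b/f(b))u$, where $b=\beta-\omega$. Then $|r|\le2|b|$ and $1+|r|^2=1/f(b)$.

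With $z=u^\top x$ and $f=f(\beta-\omega)$, Gaussian conditioning gives $z\sim N(0,1/f)$ and $y\mid z\sim N(\beta z,f)$. So $(z,y)$ has density
$$G(\beta,\omega)=\frac1{2\pi}\exp\Big(-\frac{fz^2}2-\frac{(y-\beta z)^2}{2f}\Big).$$
The other coordinates of $x$ are standard normal and independent of $(z,y)$. Define $Q_u$ by $\omega=\delta$ and $\beta\sim\pi$. The atom at $\delta$ gives $r=0$. Under $Q_{\pm u}$, the pair $(z,y)$ has density $p_\pm=\int G(\pm\beta,\pm\delta)\,d\pi(\beta)$.

Choose $c_1$ so that, for complex $|\beta|,|\omega|\le2c_1$, the exponent in $G$ is within $(z^2+y^2)/10$ of $-(z^2+y^2)/2$. Then $|G|\le\mathcal E:=\exp(-0.4(z^2+y^2))$. Cauchy's estimates give
$$G=\sum_{i,j\ge0}G_{ij}\beta^i\omega^j,\qquad|G_{ij}|\le(2c_1)^{-i-j}\mathcal E .$$
Because $f$ is even, $G(0,\omega)$ is even in $\omega$. Hence **$G_{0j}=0$ for odd $j$**.

Any mixture $q$ of these densities with real parameters is at least $(2\pi)^{-1}\exp(-0.6(z^2+y^2))$. A pointwise bound $|p-q|\le\xi\mathcal E$ therefore implies
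$$\mathrm{KL}(p\|q)\le\int(p-q)^2/q\le100\xi^2 .$$

In $p_+-G_{00}$, the linear terms vanish because $m_1=0$ and $G_{01}=0$. Also $|m_i|\le t^{i-2}m_2$ for $i\ge2$. Summing the geometric series gives (1).

Next,
$$p_+-p_-=2\sum_{i+j\text{ odd}}G_{ij}m_i\delta^j .$$
The terms with $i=0$ or $i=1$ vanish. The terms with even $i\ge2$ have $j\ge1$ and total at most $C\delta m_2\mathcal E$. The terms with odd $i\ge3$ give the sum in (2). ∎

To use (2), we need to cancel many odd moments without letting $m_2$ grow with their number.

**Lemma 2.** *Let $N\ge1$ be odd, $t>0$, $0<\rho\le1$ and $\delta=\rho t/(18N)$. There is a law $\pi$ on $[-t,t]$ with $\pi\{\delta\}\ge1-\rho$ whose odd moments up to order $N$ vanish, and which satisfies*
$$m_2\le325\,\delta^2/\rho,\qquad|m_i|\le2\rho t^i\quad(i\ge1).$$

*Proof.* By scaling, take $t=1$. For odd polynomials $q$ of degree at most $N$, put
$$\|q\|_*=\sup_{|z|\le1}\frac{|q(z)|}{1+N^2z^2}.$$
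The function $W(z)=\big(\sin(N\arcsin z)/(Nz)\big)^2$ is an even polynomial of degree $2N-2$. On $[-1,1]$ it satisfies $W\le\min\{1,(Nz)^{-2}\}\le2/(1+N^2z^2)$. Also $W(\delta)\ge4/\pi^2$, since $N\arcsin\delta\le\pi/2$.

Thus $qW$ is odd, has degree below $3N$, and is bounded by $2\|q\|_*$. Bernstein's inequality gives $|(qW)'|\le7N\|q\|_*$ on $[-1/2,1/2]$. It follows that
$$|q(\delta)|\le18N\delta\|q\|_*=\rho\|q\|_* .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$ such that, for all these $q$,
$$\int q\,d\nu=-q(\delta),\qquad\int(1+N^2z^2)\,d|\nu|\le\rho .$$
Replace $\nu$ by $\nu^+$ plus the reflection of $\nu^-$ about zero. This measure is positive and has both properties.

Let $\pi$ be $\mathsf D_\delta+\nu$, normalized to mass one. Its mass at $\delta$ is at least $1/(1+\rho)\ge1-\rho$, and its odd moments up to order $N$ vanish. Finally, $m_2\le\delta^2+\rho/N^2\le325\delta^2/\rho$ and $|m_i|\le\delta^i+\rho\le2\rho$. ∎

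### B.3 Proof of Theorem 1

It suffices to bound $\mathfrak R$ below by each term of $\Psi$. Fix a set of at least $\max\{2,\mathrm e^{cd}\}$ unit vectors $u$ at pairwise distance at least $1/2$.

**First term.** The unconfounded instances $w=\delta u$ have divergence $\delta^2/2$ from $Q_0$. Apply (T2) with $\delta$ a small multiple of $h$.

**Second term.** For a small constant $c'$, take
$$t=c'\min\{\bar r,\sqrt{h/\rho}\},\qquad\delta=\rho t,\qquad\pi=\frac{\mathsf D_\delta+\rho\mathsf D_{-t}}{1+\rho}.$$
Then $m_1=0$, $t\le c_1$, $4t\le\bar r$, and $m_2+\delta^2\le3\rho t^2\le3c'^2h$. By (1), $n\,\mathrm{KL}(Q_u\|Q_0)\le Cc'^4d$. So (T2) gives
$$\mathfrak R\ge\delta/4=(c'/4)\min\{\rho\bar r,\sqrt{\rho h}\}.$$

**Third term.** Take $t=c_1/\Lambda$, so that $c\bar r\le t\le\bar r/4$. For a large constant $A$, let $N$ be the least odd integer that is at least $A\max\{K,\rho^{2/3}\bar rn^{1/6}\}$. Take $\pi$ and $\delta$ from Lemma 2. Then
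$$\frac cA\min\Big\{\frac{\rho\bar r}K,\frac{\rho^{1/3}}{n^{1/6}}\Big\}\le\delta\le\frac{\rho^{1/3}}{An^{1/6}} .$$
Hence $\delta m_2\le325A^{-3}n^{-1/2}$. Since $\Lambda^N\ge\Lambda^K\ge\rho\sqrt n$, the sum in (2) is at most
$$\sum_{i\ge N+2}2\rho(2\Lambda)^{-i}\le2^{-N}n^{-1/2}.$$
For large $A$ we obtain $n\,\mathrm{KL}(Q_u\|Q_{-u})\le1/8$, and (T1) gives $\mathfrak R\ge\delta$. ∎

## C Upper Bounds

### C.1 Locating the confounding

Let $\Gamma=\mathbb E[rr^\top]$, so that $\mathbb E[xx^\top]=I+\Gamma$ and $\operatorname{tr}\Gamma\le\rho\bar r^2$. Let $P_\lambda$ be the spectral projector of $\hat\Gamma$ for $[\lambda,\infty)$.

**Lemma 3.** *There is a constant $C_1$ such that the following holds with probability at least $0.95$. First,*
$$\|\hat\Gamma-\Gamma\|\le C_1h,\qquad|\hat w_{\rm ls}-w|\le\rho\bar r+C_1h .$$
*Second, for every $\lambda\ge2C_1h$, the quantities $k=\operatorname{rank}P_\lambda$, $\hat\tau=\operatorname{tr}(P_\lambda\hat\Gamma)$ and $\tau=\operatorname{tr}(P_\lambda\Gamma)$ satisfy*
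$$k\lambda\le\hat\tau\le2\tau\le2\rho\bar r^2,\qquad\tau\le2\hat\tau,$$
*and*
$$|(I-P_\lambda)(w-\hat w_{\rm ls})|\le\varepsilon(\lambda):=\sqrt{2\rho\lambda}+C_1h\le3\sqrt\lambda .\tag{3}$$

*Proof.* The vector $x$ is sub-Gaussian with norm at most $C$. Its sample covariance therefore has expected operator error at most $Ch$ (Vershynin, 2018, Theorem 4.7.1).

Put $b=(I+\Gamma)^{-1}\mathbb Er$. Then
$$\hat w_{\rm ls}-w-b=(I+\hat\Gamma)^{-1}\frac1{n'}\sum_ix_i(\epsilon_i-b^\top x_i).$$
The summands are centered and have second moment at most $Cd$. By Markov's inequality, with probability $0.95$ both $\|\hat\Gamma-\Gamma\|$ and $|\hat w_{\rm ls}-w-b|$ are at most $C_1h$. Here $C_0$ is chosen so that $C_1h\le1/2$. Since $|b|\le\rho\bar r$, the first claims follow.

The trace inequalities follow from $|\hat\tau-\tau|\le kC_1h\le k\lambda/2\le\hat\tau/2$.

Since $\mathbb P(r\ne0)\le\rho$, Cauchy–Schwarz gives $(\mathbb Er)(\mathbb Er)^\top\preceq\rho\Gamma$. Therefore
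$$bb^\top\preceq\rho(I+\Gamma)^{-1}\Gamma(I+\Gamma)^{-1}\preceq\rho\Gamma .$$
A unit vector $u$ in the kernel of $P_\lambda$ has $u^\top\Gamma u\le2\lambda$, so $|u^\top b|\le\sqrt{2\rho\lambda}$. Together with $C_1h\le\sqrt{\lambda/2}$, this proves (3). ∎

From now on we condition on block 1 and assume this event.

### C.2 Proof of Theorem 2(a)

Take $\lambda=2C_1h+(\rho n)^{-1/3}$ and $\varepsilon=\varepsilon(\lambda)$. Both $\varepsilon$ and $1/(\lambda\sqrt n)$ are at most a constant times the claimed bound.

If $\hat\tau\le M\lambda$, where $M\ge1$, then $P_{2M\lambda}=0$. So (3) gives $|\hat w_{\rm ls}-w|\le\sqrt{2M}\,\varepsilon$, as required.

Now suppose $\hat\tau>M\lambda$. Then $\|\Gamma\|\le2\hat\tau$, and (3) at threshold $2\hat\tau$ gives $|\hat w_{\rm ls}-w|\le5\sqrt{\hat\tau}$. Also $\hat\tau\le2B^2$.

For a candidate $v$, write $\Delta=w-v$ and $a=1+r^\top\Delta$. Given $r$, the pair $(x,e_v)$ is centered Gaussian with
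$$\operatorname{Cov}(x)=I+rr^\top,\qquad\operatorname{Cov}(x,e_v)=\Delta+ar,\qquad\operatorname{Var}(e_v)=s:=|\Delta|^2+a^2 .$$

**The starting point.** Let $\eta\in(0,1)$ be a small constant and let $M\ge1/\eta$. The projector $P_{\eta\hat\tau}$ has rank at most $1/\eta$, and its range lies in that of $P$. As the grid, take a $\sqrt{\eta\hat\tau}$-net of the ball of radius $5\sqrt{\hat\tau}$ about $\hat w_{\rm ls}$ in $\hat w_{\rm ls}+\operatorname{range}P_{\eta\hat\tau}$. Its size is bounded in terms of $\eta$ alone.

Every grid point has $|\Delta|\le10\sqrt{\hat\tau}$. By (3), some grid point $v^\circ$ has $|\Delta|\le4\sqrt{\eta\hat\tau}$.

Let $H(z)=z^4-6z^2+3$ and $L(v)=\mathbb EH(e_v)=3\mathbb E(s-1)^2$. On unconfounded examples, $s-1=|\Delta|^2$. In general, $|s-1|\le|\Delta|^2+C|r^\top\Delta|$. Hence, on the grid,
$$3\alpha|\Delta|^4\le L(v)\le C\big(|\Delta|^4+\Delta^\top\Gamma\Delta\big).$$
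In particular, $L(v^\circ)\le C\eta\hat\tau^2$, with $C$ independent of $\eta$ and $M$.

Subtracting the empirical mean of $H(\epsilon)$ does not change the minimizer. The variable $H(e_v)-H(\epsilon)$ has mean $L(v)$ and second moment at most $C|\Delta|^2\le C\hat\tau$. By Chebyshev's inequality and a union bound, with probability $0.95$ its empirical mean is within $C_\eta\sqrt{\hat\tau/n}$ of $L(v)$ at every grid point. Since $\hat\tau>Mn^{-1/3}$, this error is at most $C_\eta M^{-3/2}\hat\tau^2$. Therefore
$$3\alpha|v_0-w|^4\le\big(C\eta+2C_\eta M^{-3/2}\big)\hat\tau^2 .$$
Choose $\eta$ and then $M$ so that $|v_0-w|\le c_0\sqrt{\hat\tau}$, where $c_0=1/(80B^2)$. Condition on block 2 and assume this event.

Let $\Pi$ project onto the ball $\mathcal B$ of radius $c_0\sqrt{\hat\tau}$ about $v_0$ in $\hat w_{\rm ls}+\operatorname{range}P$. This ball contains $w_P=\hat w_{\rm ls}+P(w-\hat w_{\rm ls})$, and $|w-w_P|\le\varepsilon$.

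**The mean update.** Fix $v\in\mathcal B$. Put $u=P\Delta=w_P-v$, $p=Pr$ and $\gamma=u+ap$. Then $|u|\le|\Delta|\le2c_0\sqrt{\hat\tau}$.

Let $g(z)=z^3-5z$. For $\xi\in\operatorname{range}P$, Gaussian tilting gives
$$\mathbb E\big[\mathrm e^{\xi^\top x-|\xi|^2/2}g(e_v)\mid r\big]=\mathrm e^{(\xi^\top p)^2/2}\big((\xi^\top\gamma)^3+(3s-5)\,\xi^\top\gamma\big).$$
Apply the Laplacian and then the gradient in $\xi\in\operatorname{range}P$, and set $\xi=0$. The exponential on the left becomes $(|Px|^2-k-2)Px$, so
$$\mathbb E[\psi(v)\mid r]=F(a,s):=6|\gamma|^2\gamma+(3s-5)\big(|p|^2\gamma+2(p^\top\gamma)p\big).$$

Put $\theta=p^\top u$, $U=|u|^2$, $a_0=1+\theta$ and $s_0=U+a_0^2$. Since $|\Delta-u|\le\varepsilon$, we have $|a-a_0|+|s-s_0|\le C\varepsilon$. Between these points, both partial derivatives of $F$ are bounded by $C(|p|^2+U)$. As $\mathbb E|p|^2=\tau$, it follows that
$$\mathbb E|F(a,s)-F(a_0,s_0)|\le C\varepsilon\hat\tau .$$

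Direct expansion gives
$$\begin{aligned}u^\top F(a_0,s_0)={}&6U^2+18\theta U+\theta^2(24U+18a_0^2-10)\\&+|p|^2\big[U(4+27\theta+18\theta^2+3U)+15a_0\theta^2(2+\theta)\big].\end{aligned}$$
Our choice of $c_0$ ensures $|\theta|\le1/27$ and $18|u|\le\sqrt\tau$. The expression is therefore at least $3|p|^2U-18|\theta|U$. Its mean is at least $3\tau U-18|u|\sqrt\tau\,U\ge2\tau U\ge\hat\tau U$. Consequently,
$$(w_P-v)^\top\mathbb E\psi(v)\ge\tfrac12\hat\tau|w_P-v|^2-C\hat\tau\varepsilon^2 .\tag{4}$$

**Convergence.** Both $|Px|^2-k-2$ and $|Px|$ have $L^6$ norm at most $C\sqrt k$, and $g(e_v)$ has bounded $L^6$ norm. Hölder's inequality gives $\mathbb E|\psi(v)|^2\le Ck^2$.

Let $E_i=\mathbb E|v_i-w_P|^2$. Projection onto $\mathcal B$ does not increase the distance to $w_P$, so (4) yields
$$E_i\le\Big(1-\frac2{i+1}\Big)E_{i-1}+\frac{C\varepsilon^2}{i+1}+\frac{Ck^2}{\hat\tau^2(i+1)^2}.$$
Multiply by $i(i+1)$ and sum over $i\le n'$. Using $\hat\tau\ge k\lambda$, we obtain
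$$E_{n'}\le C\varepsilon^2+\frac{Ck^2}{\hat\tau^2n}\le C\varepsilon^2+\frac C{\lambda^2n}.$$
The rank $k$ cancels, which is why the term $\rho^{1/3}n^{-1/6}$ is free of dimension. Markov's inequality and $|w-w_P|\le\varepsilon$ give the error bound with overall probability at least $0.85$. The operation count follows from the three steps. ∎

### C.3 Proof of Theorem 2(b)

**Lemma 4.** *Let $\rho\le1/3$ and let $J\ge1$ be odd. Suppose two laws on $[-1,1]$ have atoms of mass at least $1-\rho$, at $t$ and $t'$ respectively. If their first $J$ moments each differ by at most $3^{-J}\rho/2$, then $|t-t'|\le12\rho/J$.*

*Proof.* Put $z_0=(t+t')/2$ and $\phi=\arcsin(|t-t'|/4)\le\pi/6$. For odd $j\le J$, let
$$q_j(z)=\sin\big(j\arcsin((z-z_0)/2)\big).$$
Up to sign, this is the $j$th Chebyshev polynomial evaluated at $(z-z_0)/2$. It is bounded by one on $[-1,1]$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^j$. Its means under the two laws thus differ by at most $\rho/2$.

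Since $|q_j(t)-q_j(t')|=2|\sin j\phi|$, we get $2(1-\rho)|\sin j\phi|\le2\rho+\rho/2$. Hence
$$|\sin j\phi|\le15\rho/8<\sin(\pi/3).$$
The sequence $\phi,3\phi,\dots,J\phi$ starts below $\pi/3$, has steps at most $\pi/3$, and avoids $[\pi/3,2\pi/3]$. So $J\phi<\pi/3$, which gives $J\phi\le(\pi/2)\sin J\phi\le3\rho$. Finally, $|t-t'|\le4\phi$. ∎

Let $K_0$ be a large constant. If $h>\rho\bar r$ or $K<K_0$, least squares already meets the bound by Lemma 3.

Otherwise, take $\lambda=2C_1h+\rho\bar r^2/K^2$, $P=P_\lambda$ and $\Delta=w-\hat w_{\rm ls}$. Lemma 3 gives
$$k\le2K^2,\qquad|\Delta|\le C\bar r,\qquad|(I-P)\Delta|\le C\big(h+\sqrt{\rho h}+\rho\bar r/K\big).$$
It remains to estimate $P\Delta$ when $k\ge1$. Let $\mathcal U=-\mathcal U$ be a $1/2$-net of the unit sphere of $\operatorname{range}P$, of size at most $2\cdot5^k$.

For $u\in\mathcal U$ and a fresh example, $Y_u=y-\hat w_{\rm ls}^\top x+u^\top x$ is $N(0,s_u)$ given $r$, where
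$$s_u=|\Delta+u|^2+\big(1+(\Delta+u)^\top r\big)^2 .$$
For a suitable $\ell=C\bar r$, the variable $t_u=(s_u-2)/\ell$ lies in $[-1,1]$. Its value $t_u^0$ at $r=0$ is an atom of mass at least $1-\rho$, and
$$u^\top\Delta=\ell\,(t_u^0-t_{-u}^0)/4 .$$

The statistic $Y_u^{2i}/(2i-1)!!$ has mean $\mathbb Es_u^i$. Its $L^2$ norm is at most $(2(2+\ell))^i$, because $(4i-1)!!\le4^i((2i-1)!!)^2$. By binomial expansion, $\mathbb Et_u^j$ has an unbiased estimator with $L^2$ norm at most $((6+2\ell)/\ell)^j\le\Lambda^{Cj}$.

Let $J$ be the largest odd integer at most $K/K_0$, so that $J\ge K/(3K_0)$. Since $K\le1+\frac12\log n$, (T3) applies on block 2. With probability $0.95$, it estimates $\mathbb Et_u^j$ for all $u\in\mathcal U$ and $j\le J$ within
$$\zeta=CK\Lambda^{CJ}/\sqrt n=C\rho K\Lambda^{CJ+1-K}.$$
For large $K_0$, we have $2\zeta\le3^{-J}\rho/2$.

For each $u$, choose a law on $[-1,1]$ that matches these estimates within $\zeta$ and has an atom $\hat t_u$ of mass at least $1-\rho$. The true law qualifies, so Lemma 4 gives $|\hat t_u-t_u^0|\le12\rho/J$. We thus know every $u^\top\Delta$, for $u\in\mathcal U$, within $C\rho\bar r/K$.

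Let $\hat\Delta\in\operatorname{range}P$ fit these values best in the maximum norm. By the net property,
$$|\hat\Delta-P\Delta|\le2\max_{u\in\mathcal U}|u^\top(\hat\Delta-\Delta)|\le C\rho\bar r/K .$$
Return $\hat w_{\rm ls}+\hat\Delta$. ∎

### C.4 Proof of Theorem 2(c)

If $\rho\le1/3$, use whichever of least squares, (a) and (b) has the smallest guarantee. The error is at most a constant times
$$h+\min\big\{\rho\bar r,\ \sqrt{\rho h}+\min\{\rho\bar r/K,\ \rho^{1/3}n^{-1/6}\}\big\}\le\Psi .$$

For any $\rho$, the better of least squares and (a) has error at most a constant times
$$h+\min\{\rho\bar r,\sqrt{\rho h}\}+\min\{\rho\bar r,\rho^{1/3}n^{-1/6}\}.$$
Writing $\frac12\log n=3\log(\bar rn^{1/6})+3\log(1/\bar r)$ gives
$$K\le4+3\log_+(\bar rn^{1/6})\le4\max\{1,\bar rn^{1/6}\}.$$
Hence
$$\bar r/K\ge\tfrac14\min\{\bar r,n^{-1/6}\}.\tag{5}$$
For $\rho>1/3$, this shows that the preceding error is at most $C\Psi$. ∎

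## D Proof of Theorem 3

**Upper bound.** The estimate $0$ has error at most $B$, so it suffices to prove the other branch of the minimum.

By polarization, a homogeneous polynomial of degree at most four is Lipschitz on the unit ball, with constant at most $C$ times its supremum there. Its supremum is therefore at most twice its maximum modulus on a fixed net of the sphere of $\mathbb R^{d+1}$ with $\mathrm e^{Cd}$ points.

Use (T3) to estimate the second and fourth moments of $(x,y)$ in all these directions within $Ch$. Choose any law in $\mathcal G(\rho,B)$ that matches the estimates within this tolerance, and return its coefficient $w'$. With probability $0.95$ the true law qualifies. The two laws then have second and fourth moments within $Ch$ of each other in every unit direction.

For the true law, put $s(v)=\operatorname{Var}(e_v\mid S)$ and
$$q_2(v)=\mathbb Ee_v^2=\mathbb Es(v),\qquad q_4(v)=\tfrac13\mathbb Ee_v^4-q_2(v)^2=\operatorname{Var}s(v).$$
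Define $q_2'$ and $q_4'$ likewise for the chosen law. Both $q_2-q_2'$ and $q_4-q_4'$ are $Ch$-Lipschitz on $|v|\le B$.

Let $\delta=|w-w'|$. The noise variance is nonrandom, so $q_4(w)=q_4'(w')=0$. Hence
$$q_4(w')+q_4'(w)=(q_4-q_4')(w')-(q_4-q_4')(w)\le Ch\delta .$$

If a variable $s$ equals $s_0$ with probability at least $1-\rho$, Cauchy–Schwarz gives $(\mathbb Es-s_0)^2\le\frac\rho{1-\rho}\operatorname{Var}s$. On the clean component, $s(w')$ is a constant that is at least $\sigma^2+\delta^2/B$. Since $q_2(w)=\sigma^2$,
$$q_2(w')-q_2(w)\ge\frac{\delta^2}B-\sqrt{\frac{C\rho h\delta}{1-\rho}} .$$
The same bound holds for $q_2'(w)-q_2'(w')$. By the Lipschitz property, these two differences sum to at most $Ch\delta$. Therefore
$$\delta^2\le Ch\delta+C\sqrt{\rho h\delta/(1-\rho)},$$
which gives $\delta\le Ch+C(\rho h/(1-\rho))^{1/3}$.

**Lower bound.** For $\rho\ge1/2$ and $t=\delta\le c_1$, apply Lemma 1 with
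$$\pi=(1-\rho)\mathsf D_\delta+\rho\,\mathsf D_{-(1-\rho)\delta/\rho}.$$
Here $m_1=0$ and $|m_i|\le2(1-\rho)\delta^i$ for $i\ge2$. The strengths are at most $0.4$, so $\|S\|\le1.4^2\le B$ and both $Q_{\pm u}$ lie in $\mathcal G(\rho,B)$. By (2),
$$\mathrm{KL}(Q_u\|Q_{-u})\le C(1-\rho)^2\delta^6 .$$
Take $\delta=c\min\{1,((1-\rho)\sqrt n)^{-1/3}\}$ and apply (T1). ∎
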